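# Delays and the Profit of Chinampas on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the profit of a chinampa when the edges of the network carry arbitrary positive integer delays. The network is an infinite directed path with a self-edge at every node and threshold two. With unit delays, $m$ stimuli can make a profit of $m(m-3)/2$. We prove that the best profit of a chinampa with at most $m$ stimuli, minimized over all delays, is
$$m\left(\varphi(\log m)-\tfrac32+o(1)\right)\sim \frac{m\log m}{\log\log m}\qquad(m\to\infty),$$
where $\varphi$ is an explicit function. For any given delays, we bound the best profit from above and below in terms of the subset sums of consecutive self-edge delays. If these delays are pairwise distinct, the profit is $O(m^{3/2})$, and this order is attained.

## 1. Introduction

In a network of neurons, different connections take different times to deliver a signal. These delays are the source of the polychrony groups of Izhikevich [6]. Dolores-Cuenca et al. [2] model polychrony groups by graphs called chinampas. They measure a chinampa by its profit, the number of vertices activated by the network minus the number of external stimuli.

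The base diagrams of [2] are defined for arbitrary delays, but the results there concern a path whose delays all equal one. On that path, all profit comes from pyramids, and pyramids rely on coincidences that unequal delays destroy. This raises three questions:

- Does a long path have chinampas whatever its delays are?
- If so, how much profit can $m$ stimuli be guaranteed to make?
- Which delays allow much more than the guaranteed profit?

Section 2 describes activation diagrams with delays, and Section 3 introduces the function $\varphi$. In Section 4, we construct, for all large $m$ and all delays, a chinampa with at most $m$ stimuli and profit at least $m(\varphi(\log m)-3/2-o(1))$. In Section 5, we show that nothing better is possible when the delays satisfy no short linear relation. This determines the guaranteed profit to within $o(m)$ (see Theorem 5.3). Section 7 treats the third question by means of subset sums.

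The closest earlier work outside [2] is on isoperimetry in groups. For independent delays, the base diagram resembles a Cayley graph of the wreath product $\mathbb Z\wr\mathbb Z$. Erschler [3] showed that the isoperimetric profile of this group has order $\log m/\log\log m$, which accounts for the order of magnitude of our answer. Stankov [8] found exact values for wreath products with finite lamp groups. Section 6 explains the connection.

## 2. Base and Activation Diagrams with Delays

### 2.1. Base Diagram

Our network has **neurons** $0,1,2,\dots$, and a finite path is an initial segment of it. The self-edge at $i$ has label $a_i$, and the edge $i-1\to i$ has label $b_i$. All labels are positive integers. The base diagram has a vertex $(i,t)$ for each neuron $i$ and each time $t$. We let $t$ range over $\mathbb Z$, which is harmless because finite diagrams can be translated in time.

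Subtracting $b_1+\dots+b_i$ from the times at neuron $i$ removes the labels $b_i$. After this change, the two **inputs** of a vertex $(i,t)$ with $i\ge1$ are
$$(i-1,t)\qquad\text{and}\qquad(i,t-a_i).$$
Neuron $0$ never reaches the threshold, so we ignore its self-edge. From now on, the **delays** are the sequence $a=(a_1,a_2,\dots)$. Two vertices are adjacent if one is an input of the other.

### 2.2. Activation Diagram

We recall the definitions of [2]. An **activation diagram** is given by a finite set of **primary** vertices. A vertex is **secondary** if each of its two inputs is primary or secondary. Every primary vertex is required to be an input of a secondary vertex.

The diagram is **non-redundant** if no primary vertex is secondary. It is **connected** if its secondary vertices form a connected graph. Its **profit** is the number of secondary vertices minus the number of primary vertices. A **chinampa** is a connected non-redundant diagram of nonnegative profit.

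For $m\ge2$, let $\Pi_a(m)$ be the largest profit of a nonempty connected non-redundant diagram with at most $m$ primary vertices.

It is convenient to start from the secondary vertices. The letter $S$ always denotes a finite nonempty set of vertices at neurons $i\ge1$. Its **boundary** $\partial S$ consists of the inputs of vertices of $S$ that are not in $S$. Put $\bar S=S\cup\partial S$. We call $S$ **closed** if it contains every vertex whose two inputs lie in $\bar S$. Non-redundant diagrams correspond exactly to closed sets, with secondary vertices $S$ and primary vertices $\partial S$.

We write $S_i$ and $\bar S_i$ for the sets of times of $S$ and $\bar S$ at neuron $i$, and $p_i$ for the number of boundary vertices at neuron $i$.

**Lemma 2.1.** *Let $m=|\partial S|$.*

1. *Every $t\in\bar S_i$ is the time of a boundary vertex at a neuron $\le i$. Thus $|\bar S_i|\le p_0+\dots+p_i$, and at most $m$ different times occur in $\bar S$.*
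2. *We have $|S|\le\binom m2$.*

*Proof.* For (1), follow $(i,t),(i-1,t),\dots$ up to the first vertex outside $S$. For (2), note that the earliest vertex of $\bar S$ at any neuron is a boundary vertex. By (1), the nonzero numbers $|\bar S_i|$, read from the last neuron, are therefore at most $m,m-1,\dots$. Hence $|\bar S|\le\binom{m+1}2$. ∎

In particular, $\Pi_a(m)\le m(m-3)/2$. Pyramids attain this bound when all delays are equal, so equal delays are the most favorable.

## 3. The Function $\varphi$

All logarithms are natural. For $L\ge0$, define $k=k(L)\ge1$ and $\varphi(L)$ by
$$L=\int_1^k\frac{\log x}{1+\log x}\,dx,\qquad \varphi(L)=\frac{k}{1+\log k}.$$
Put $u=1+\log k$. Then $\varphi(0)=1$, and for $L>0$,
$$\varphi'(L)=\frac1u,\qquad \varphi''(L)=-\frac1{ku(u-1)}.$$
Integration by parts gives $L=k\,(1-u^{-1}-u^{-2}-2u^{-3}+O(u^{-4}))$. It follows that $k\sim L$, that $\varphi'(L)\sim1/\log L$, and that
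$$\varphi(L)=\frac{L}{\log L}\left(1+\frac{1+o(1)}{2\log^3L}\right).$$

Our construction and our upper bound lead to two slightly different recursions. The next lemma shows that $\varphi-\frac12$ is the critical function for both.

**Lemma 3.1.** *Fix $c\neq-\frac12$ and put $\psi=\varphi+c$. There is $L_0$ such that the following holds for all $L\ge L_0$.*

1. *If $c>-\frac12$, then $1+\psi(L-\log z)\le(1+\frac1z)\,\psi(L)$ for every real $z$ with $1\le z\le e^L$.*
2. *If $c<-\frac12$, then $\psi(L)\le(1-\frac1z)\,(1+\psi(L-\log z))$ for $z=\lceil k(L)\rceil$.*

*Proof.* Put $\rho=k/z$, and define $R$ by
$$\varphi(L)-\varphi(L-\log z)=\frac{\log z}{u}+R.$$
Concavity gives $R\ge0$. Since $\varphi''(L)\sim-1/(L\log^2L)$, Taylor's formula gives $R=(1+o(1))/(2k)$, uniformly for $\frac12\le\rho\le2$. Using $\log z=u-1-\log\rho$ and $\varphi(L)/z=\rho/u$, we find
$$E:=\Big(1+\frac1z\Big)\psi(L)-1-\psi(L-\log z)=\frac{\rho-1-\log\rho}{u}+R+\frac{c\rho}{k}.$$
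The first term on the right is nonnegative.

(1) Choose $0<\delta<\frac12$ such that $c\rho+\frac12>0$ whenever $|\rho-1|\le\delta$. In this range, $R+c\rho/k>0$ for large $L$. Outside it, $\rho-1-\log\rho\ge\eta\rho$ for some $\eta=\eta(\delta)>0$, so $E\ge\rho\,(\eta/u-|c|/k)>0$ for large $L$.

(2) The claim is equivalent to $E+\psi(L)/(z(z-1))\le0$. Here $\rho=1+O(1/k)$, so the left side equals $(\frac12+c+o(1))/k$. This is negative for large $L$. ∎

## 4. Chinampas for Arbitrary Delays

### 4.1. Towers

We first need a substitute for pyramids. A **tower** of height $j$ is a sequence $T=(T_0,\dots,T_j)$ of finite sets of times such that
$$T_{i-1}\cup(T_{i-1}-a_i)\subseteq T_i\qquad(1\le i\le j).$$
We identify $T$ with the vertex set $\{(i,t):t\in T_i\}$, and we put $T_{-1}=\emptyset$.

Stimulating the vertices $(i,t)$ with $t\in T_i\setminus T_{i-1}$ activates all the other vertices of $T$. Accordingly, the **cost** of $T$ is $|T_j|$ and its **yield** is $|T_0|+\dots+|T_{j-1}|$. The **gain** of a nonempty tower is its yield divided by its cost. For a finite set $Y$ of times, $T+Y$ denotes the tower $(T_0+Y,\dots,T_j+Y)$.

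**Example 4.1.** For unit delays, the smallest tower with $T_0=\{0\}$ is a pyramid. If the delays have distinct subset sums, the smallest such tower has $|T_i|=2^i$, and its profit is $-1$ at every height.

A larger $T_0$ does better. For $a_1=1$ and $a_2=10$, take
$$T_0=\{0,10\},\quad T_1=\{-1,0,9,10\},\quad T_2=\{-11,-10,-1,0,9,10\}.$$
Cost and yield both equal six. This tower is not a chinampa, because $(2,-1)$ and $(2,9)$ are cut off from the other secondary vertices. Section 4.2 deals with this difficulty.

For general delays, translates of a tower overlap unpredictably. We control the overlaps by passing to a minimal subtower, an idea borrowed from Petridis's proof of Plünnecke's inequality [7].

**Lemma 4.2.** *Every tower of gain at least $\gamma$ contains a tower $T$ of the same height such that $T$ is a connected set of vertices, and $T+Y$ has gain at least $\gamma$ for every finite nonempty $Y$.*

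*Proof.* Among towers of a fixed height, unions, intersections, time translates and connected components are again towers. The function $f=\text{yield}-\gamma\cdot\text{cost}$ is a sum of contributions of single vertices.

Choose a minimal nonempty subtower $T$ with $f(T)\ge0$. One of its components has $f\ge0$, so $T$ is connected. Every proper subtower of $T$ has $f\le0$.

Let $U$ be a union of translates of $T$ with $f(U)\ge0$, and let $V$ be a translate not contained in $U$. Then $U\cap V$ is a proper subtower of $V$, so
$$f(U\cup V)=f(U)+f(V)-f(U\cap V)\ge0.$$
The result follows by induction on $|Y|$. ∎

**Lemma 4.3.** *Suppose there is a tower of height $j$, cost at most $n$ and gain at least $\gamma\ge0$. Then for every integer $z\ge2$, there is a tower of height $j+1$, cost at most $zn$ and gain at least $(1-\frac1z)(1+\gamma)$.*

*Proof.* Take $T$ from Lemma 4.2 and put $U=T+\{0,a_{j+1},\dots,(z-2)a_{j+1}\}$. Extend $U$ by $U_{j+1}=U_j\cup(U_j-a_{j+1})$. This set is a union of $z$ translates of $T_j$, so the new cost is at most $zn$.

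Every maximal progression of difference $a_{j+1}$ in $U_j$ has at least $z-1$ terms. Hence $|U_{j+1}|\le\frac z{z-1}|U_j|$. The new yield is at least $(\gamma+1)|U_j|$. ∎

**Proposition 4.4.** *Let $-1<c<-\frac12$. There is a constant $C$ such that, for all delays and all $L\ge0$, some tower has height between $1$ and $C+L/2$, cost at most $Ce^L$, and gain at least $\varphi(L)+c$.*

*Proof.* Take $L_0$ from Lemma 3.1, large enough that $z=\lceil k(L)\rceil$ satisfies $2\le\log z\le L$ for $L\ge L_0$.

Start from a single vertex at neuron $0$ and apply Lemma 4.3 $r$ times with $z=r$. The resulting tower has height $r$, cost at most $r^r$, and gain at least
$$(r-1)\big(1-(1-1/r)^r\big)\ge(r-1)/2.$$
Fix $r$ with $(r-1)/2\ge\varphi(L_0)$ and put $C=r^r$. This settles the range $L\le L_0$.

For $L>L_0$, use induction on $\lfloor L\rfloor$. Apply Lemma 4.3, with $z=\lceil k(L)\rceil$, to the tower for $L-\log z$. Lemma 3.1(2) gives the required gain, and $\log z\ge2$ gives the required height. ∎

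### 4.2. From Towers to Chinampas

A chinampa must be both connected and closed, and these requirements interfere. Joining two components needs new stimuli, which may activate new isolated vertices. We bound the whole chain of repairs by a weight.

Fix $l$, and let $S$ lie on the neurons $1,\dots,l$. Give a boundary vertex $(i,t)$ the **weight** $1$ if $(i+1,t)\in S$, and the weight $l+1-i$ otherwise. Let $\omega(S)$ be the total weight, so that $\omega(S)\ge|\partial S|$.

When $S$ grows, the weight of an existing boundary vertex never rises. In particular, adding one vertex to $S$ raises $\omega$ by at most $l+1$.

**Lemma 4.5.** *If $S$ is connected, then it is contained in a closed connected set $S^*$ on the neurons $1,\dots,l$ with $|\partial S^*|\le\omega(S)$.*

*Proof.* Among the connected sets on these neurons that contain $S$ and have weight at most $\omega(S)$, let $S^*$ be a largest one. It exists by Lemma 2.1(2).

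Suppose that $v=(i,t)\notin S^*$ has both inputs $v_1=(i-1,t)$ and $v_2=(i,t-a_i)$ in $S^*\cup\partial S^*$. Then $1\le i\le l$. Adding $v$ creates no boundary vertex and raises no weight. By maximality, $S^*\cup\{v\}$ is disconnected, so $v_1,v_2\in\partial S^*$.

Now add both $v$ and $v_2$. The new set is connected, since $v_2$ is an input of a vertex of $S^*$. The weights change as follows:

- The weight of $v_1$ falls from $l+2-i$ to $1$.
- The vertex $v_2$, of weight at least $1$, leaves the boundary.
- The only possible new boundary vertices are the inputs of $v_2$. Their weights are $1$ and at most $l+1-i$.

Thus $\omega$ does not increase, contrary to maximality. Hence $S^*$ is closed. ∎

**Theorem 4.6.** *For every $\varepsilon>0$ there is $m_0$ with the following property. For all $m\ge m_0$ and all delays, there is a chinampa on the neurons $0,\dots,\lfloor\log m\rfloor$ with at most $m$ primary vertices and at least $m\,(\varphi(\log m)-\frac12-\varepsilon)$ secondary vertices.*

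*Proof.* We may assume $\varepsilon<1$. All estimates below are uniform in the delays. Put
$$c=-\tfrac12-\tfrac\varepsilon2,\qquad L=\log m,\qquad z=\lceil L\rceil,\qquad n=\frac{m}{2z^2}.$$
Apply Proposition 4.4 at $L'=\log(n/C)=L-2\log L+O(1)$, and then apply Lemma 4.2. We obtain a connected tower $T$ of height $j\ge1$ and cost at most $n$, such that every $T+Y$ has gain at least
$$\gamma=\varphi(L')+c=\varphi(L)+c-2+o(1).$$
Put $l=j+2$. For large $m$ we have $l\le L$.

*Using the available stimuli.* For an integer $K\ge z$, let
$$Y=\{ra_{j+1}+sa_{j+2}:0\le r<z,\ 0\le s<K\},\qquad U=T+Y,\qquad X=U_j.$$
For $K=z$ we have $|X|\le m/2$. As $K$ grows, $|X|$ tends to infinity in steps of at most $nz\le m/z$. We can therefore fix $K\ge z$ with
$$m(1-5/z)\le|X|\le m(1-4/z).$$
Define $S$ by $S_i=U_{i-1}$ for $1\le i\le j$, and $S_{j+1}=S_{j+2}=X$. Since $\varphi(L)=o(z)$,
$$|S|\ge(\gamma+2)|X|\ge m\,(\varphi(L)+c-o(1)).$$

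*The weight of $S$.* A boundary vertex $(i,t)$ with $i\le j$ has $t\in U_i\setminus U_{i-1}$. There are at most $|X|$ of these, and each has weight $1$.

Every maximal progression in $X$ of difference $a_{j+1}$ or $a_{j+2}$ has at least $z$ terms. So the neurons $j+1$ and $j+2$ each carry at most $|X|/z$ boundary vertices, of weight at most $2$ and $1$ respectively. Therefore
$$\omega(S)\le(1+3/z)|X|\le m-m/z.$$

*Connecting.* Let $T^\circ$ be $T$ without its vertices at neuron $0$. Those vertices are leaves, so $T^\circ$ is connected. Put $S'=S\cup T^\circ$.

For each $t\in T_j$, the set $\{j+1,j+2\}\times(t+Y)$ is connected and adjacent to $(j,t)\in T^\circ$. These sets cover $\{j+1,j+2\}\times X$. Every other vertex $(i,t)$ of $S$ is joined to $(j+1,t)$ through vertices of $S$ with time $t$. Hence $S'$ is connected.

Since $0\in Y$, a vertex $(i,t)$ of $S'\setminus S$ has $t\in T_i\setminus T_{i-1}$. There are at most $n$ such vertices, so
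$$\omega(S')\le\omega(S)+(l+1)n\le m.$$
Lemma 4.5, applied to $S'$, gives the required diagram. Its profit is positive for large $m$, so it is a chinampa. ∎

## 5. Independent Delays

A **relation** is an identity $\sum\xi_ia_i=0$ with integer coefficients that are not all zero. Its **length** is $\sum|\xi_i|$. We call the delays **$m$-independent** if no relation of length at most $m$ is supported within $\lceil\log^2m\rceil$ consecutive neurons.

The next proof cuts a set into slices, as in the inductive proof of the edge-isoperimetric inequality for the cube (see [5] and [8, Lemma 5.4]).

**Proposition 5.1.** *Let $I$ be an interval of neurons and let $J\ge0$. Suppose that every relation of length at most $m$ supported in $I$ has $\xi_i=0$ for all $i>J$. Let $g$ be nondecreasing on $[1,\infty)$, with $g(1)\ge J$ and*
$$1+g(y)\le\Big(1+\frac yx\Big)g(x)\qquad(1\le y\le x).\tag{1}$$
*If $S$ lies on the neurons of $I$ and $x=|\partial S|\le m$, then $|S|\le x\,g(x)$.*

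*Proof.* We use induction on the last neuron $l$ of $S$. If $l\le J$, Lemma 2.1(1) gives $|S|\le Jx\le xg(x)$. Assume $l>J$.

Form a graph on the times occurring in $\bar S$, with an edge of color $i$ from $t-a_i$ to $t$ for each $(i,t)\in S$. This graph has at most $m$ vertices, so a simple cycle has at most $m$ edges. Let $\xi_i$ be the signed number of edges of color $i$ on such a cycle. Then $\sum\xi_ia_i=0$, and hence $\xi_l=0$.

Consequently, there is an integer function $h$ on these times that increases by one along each edge of color $l$ and is constant along all other edges. We call $h(t)$ the level of $(i,t)$. For each integer $r$, define:

- $S^r$, the set of vertices of $S$ of level $r$ at neurons $<l$;
- $y_r$, the number of vertices of $\partial S$ of level $r$ at neurons $<l$;
- $n_r$, the number of vertices of $S$ of level $r$ at neuron $l$.

With $q=p_l$, we have $x=q+\sum_ry_r$.

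Both inputs of a vertex of $S^r$ have level $r$, so $|\partial S^r|\le y_r$. If $y_r=0$, then $S^r$ is empty. Otherwise, induction gives $|S^r|\le y_r\,g(y_r)$.

Lemma 2.1(1), applied at neuron $l-1$, gives $n_r\le y_r$. We also have $n_r\le q$. Indeed, from $(l,t)\in S$, follow $(l,t-a_l),(l,t-2a_l),\dots$ to the first boundary vertex. The level drops by one at each step, so different starting vertices of the same level reach different boundary vertices.

Now let $y=y_r\ge1$ and $\theta=\min(1,q/y)$. Inequality (1) says that $1\le g(x)-g(y)+\frac yxg(x)$. Multiplying by $\theta$ and using $g(x)\ge g(y)$, we get
$$\theta\le g(x)-g(y)+\frac qx\,g(x).$$
Thus $|S^r|+n_r\le y\,(g(y)+\theta)\le y\,(1+q/x)\,g(x)$. Summing over $r$,
$$|S|\le(x-q)\Big(1+\frac qx\Big)g(x)\le x\,g(x).\qquad∎$$

**Theorem 5.2.** *For every $\varepsilon>0$ there is $m_0$ with the following property. If $m\ge m_0$ and the delays are $m$-independent, then every $S$ with $|\partial S|\le m$ satisfies*
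$$|S|\le\big(\varphi(\log m)-\tfrac12+\varepsilon\big)\,|\partial S|.$$

*Proof.* Put $c=-\frac12+\frac\varepsilon2$ and $g(x)=\varphi(L_0+\log x)+c$. This function is positive and increasing, and it satisfies (1) by Lemma 3.1(1) with $z=x/y$. Since $\varphi'\to0$, we have $g(m)=\varphi(\log m)+c+o(1)$.

Let $W=\lceil\log^2m\rceil$. Choose a residue class of neurons modulo $W$ such that the set $Z$ of vertices of $S$ on these neurons has $|Z|\le|S|/W$. These neurons cut $S\setminus Z$ into parts, each lying on fewer than $W$ consecutive neurons.

The boundaries of the parts are disjoint subsets of $\partial S\cup Z$. The part following a cutting neuron $r$ has at most $|\bar S_r|+\sum_{i>r}p_i\le m$ boundary vertices, by Lemma 2.1(1). A part preceding the first cutting neuron has its boundary inside $\partial S$.

Proposition 5.1, with $J=0$, therefore applies to every part, and
$$|S|-|Z|\le g(m)\,(|\partial S|+|Z|).$$
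Since $g(m)^2=o(W)$, it follows that
$$\frac{|S|}{|\partial S|}\le\frac{g(m)}{1-(1+g(m))/W}=g(m)+o(1).\qquad∎$$

**Theorem 5.3 (The guaranteed profit).** *As $m\to\infty$,*
$$\min_a\Pi_a(m)=m\left(\varphi(\log m)-\tfrac32+o(1)\right).$$
*The best profit with at most $m$ stimuli is given by the same formula in each of the following cases:*

1. *for the fixed sequence $a_1=1$, $a_{i+1}=2^{a_i}$;*
2. *with probability tending to one, for a path with $N>\log m$ neurons whose delays are independent and uniform in $\{1,\dots,D\}$, where $D\ge N\exp(2\log^3m)$.*

*Proof.* All the lower bounds follow from Theorem 4.6.

The delays $a_i=(m+1)^i$ are $m$-independent, because the first nonzero coefficient of a relation must be divisible by $m+1$. Theorem 5.2 then gives the upper bound for the minimum.

(1) Let $m\ge4$, and let $J$ be the first index with $a_J\ge m$. For $i>J$ we have $a_i\ge a_{i-1}^2\ge ma_{i-1}$. Hence the last index in a relation of length at most $m$ is at most $J$.

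Fix $c>-\frac12$ and put $g(x)=\varphi(L_0+J^2+\log x)+c$. Then $g$ satisfies (1), and $g(1)\ge J$ for large $m$. Since $J^2=o(\log\log m)$, we have $g(m)=\varphi(\log m)+c+o(1)$. Apply Proposition 5.1 to the whole path, and let $c$ tend to $-\frac12$.

(2) There are at most $N(2m+1)^{\lceil\log^2m\rceil}$ coefficient vectors to exclude, and each gives a relation with probability at most $1/D$. So the delays are $m$-independent with probability tending to one, and Theorem 5.2 applies. ∎

**Remark 5.4.** Theorem 5.2 does not assume connectedness. Thus, for $m$-independent delays, allowing disconnected diagrams improves the best profit by only $o(m)$.

## 6. Cascades and Wreath Products

An element of $\mathbb Z\wr\mathbb Z$ is a pair $(i,f)$, where $i\in\mathbb Z$ and $f:\mathbb Z\to\mathbb Z$ has finite support. Let $e_i$ be the indicator function of $i$. We choose the standard generators $\alpha,\beta$ so that
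$$(i,f)\alpha=(i-1,f),\qquad(i,f)\beta=(i,f-e_i).$$
Table 1 translates between the two settings.

**Table 1.** Base diagrams and the wreath product.

| Base diagram | $\mathbb Z\wr\mathbb Z$ |
|---|---|
| Neuron | Position $i$ |
| Time | Configuration $f$ |
| Delay $a_i$ | $e_i$ |
| Inputs of $v$ | $v\alpha$ and $v\beta$ |
| Boundary $\partial S$ | $(S\alpha\cup S\beta)\setminus S$ |

**Proposition 6.1.** *The largest finite set $S\subset\mathbb Z\wr\mathbb Z$ with $|(S\alpha\cup S\beta)\setminus S|\le m$ has $m\,(\varphi(\log m)-\frac12+o(1))$ elements.*

*Proof.* A left translation moves $S$ to positions $i\ge1$. The proofs of Theorems 4.6 and 5.2 use only that the times form an ordered abelian group in which the delays are positive. They therefore apply to configurations, ordered lexicographically, with $a_i=e_i$. These delays satisfy no relation. ∎

This sharpens the order of magnitude in [3] for our one-sided boundary. The Følner function is usually defined with a symmetric boundary, which agrees with ours only up to a bounded factor.

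## 7. Subset Sums of the Delays

We now turn to delays between the two extremes. For $x\ge1$, let $\lambda(x)$ be the largest $w\ge0$ such that some $w$ consecutive delays have at most $x$ distinct subset sums.

A **block** is a set $I\times X$, where $I$ is a finite interval of neurons $\ge1$ and $X$ is a finite set of times. Its boundary has $|X|+\sum_{i\in I}|(X-a_i)\setminus X|$ vertices.

**Lemma 7.1.** *If a connected block $I\times X$ has $b\le m$ boundary vertices, then*
$$\Pi_a(m)\ge\frac{m\,|I|\,|X|}{2b}-m.$$

*Proof.* Fix $i_0\in I$. Take $\lfloor m/b\rfloor\ge m/(2b)$ time translates of the block, each beginning $a_{i_0}$ after the previous one ends. Their union $B$ is a connected block with $|\partial B|\le m$.

Starting from $S=B$, repeatedly add a vertex $(i,t)\notin S$ whose inputs lie in $\bar S$. The boundary can only shrink, so by Lemma 2.1(2) the process ends with a closed set.

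Each added vertex has $i\in I$. Its input $(i,t-a_i)$ is not in $\partial B$, since that would force $(i,t)\in B$. This input therefore lies in $S$, and $S$ stays connected. ∎

We use the following inequality of Gyarmati, Matolcsi and Ruzsa [4, Theorem 1.2]. Let $\Sigma$ be the sumset of $w$ finite nonempty sets of integers, and let $\Sigma_i$ be the sumset with the $i$th summand omitted. Then
$$|\Sigma|^{w-1}\le\prod_i|\Sigma_i|.\tag{2}$$
For the upper bound, we adapt the path-counting argument of Coulhon and Saloff-Coste [1].

**Theorem 7.2.** *Let $m\ge2$ and $M=1+\log m$. For all delays,*
$$\frac{m}{2M}\,\lambda\Big(\frac mM\Big)-m\;\le\;\Pi_a(m)\;<\;4m\,\big(\lambda(2m)+1\big).$$

*Proof.* *Lower bound.* We may assume $\lambda(m/M)\ge1$. Choose an interval $I$ of this length whose set $\Sigma$ of subset sums has size $\sigma\le m/M$. The block $I\times\Sigma$ is connected, because every subset sum is reached from $0$ by adding one delay at a time.

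Apply (2) to the sets $\{0,a_i\}$, $i\in I$. Since $\Sigma_i\subseteq\Sigma\cap(\Sigma-a_i)$,
$$\sum_{i\in I}|(\Sigma-a_i)\setminus\Sigma|\le\sigma\sum_{i\in I}\Big(1-\frac{|\Sigma_i|}\sigma\Big)\le\sigma\sum_{i\in I}\log\frac\sigma{|\Sigma_i|}\le\sigma\log\sigma.$$
The block thus has at most $\sigma M\le m$ boundary vertices, and Lemma 7.1 applies.

*Upper bound.* Put $w=\lambda(2m)+1$, and suppose that $|\partial S|\le m$ and $|S|\ge4wm$. Let $P_j=\sum_{j-w<i\le j}p_i$. Since $\sum_jP_j\le wm\le|S|/4$, some $j$ has $S_j\neq\emptyset$ and $P_j\le|S_j|/4$. Lemma 2.1(1) forces $j\ge w$.

Let $I=\{j-w+1,\dots,j\}$ and fix $F\subseteq I$. From each $(j,t)\in S$, walk through inputs down to neuron $j-w$ as follows. At neuron $i$, first move back in time by $a_i$ if $i\in F$, and then move to neuron $i-1$.

These walks are time translates of each other and visit at most two vertices per neuron. Hence each boundary vertex lies on at most two of them. At least $|S_j|/2$ walks therefore avoid $\partial S$ on the neurons of $I$, and each of these ends at a time $t-\sum_{i\in F}a_i\in\bar S_{j-w}$.

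So every subset sum of the delays in $I$ equals $t-t'$ for at least $|S_j|/2$ pairs $(t,t')\in S_j\times\bar S_{j-w}$. There are thus at most $2|\bar S_{j-w}|\le2m$ subset sums, contrary to the choice of $w$. ∎

**Proposition 7.3.** *If the delays are pairwise distinct, then $\Pi_a(m)<8m^{3/2}+4m$. For $a_i=i$, we have $\Pi_a(m)\ge\frac14m^{3/2}-O(m)$.*

*Proof.* Any $w$ distinct positive integers have more than $\binom{w+1}2$ subset sums. This follows by induction, since adjoining the largest integer creates at least $w$ new sums: the total, and the total minus any one of the other integers. Hence $\lambda(2m)\le2\sqrt m$, and Theorem 7.2 gives the upper bound.

For $a_i=i$, put $w=\lfloor\sqrt m\rfloor-1$. The block $\{1,\dots,w\}\times\{1,\dots,\binom{w+1}2\}$ is connected and has $w(w+1)\le m$ boundary vertices. Apply Lemma 7.1. ∎

**Example 7.4.** For $a_i=2^{i-1}$, we have $\lambda(x)=\lfloor\log_2x\rfloor$. The connected block $\{1,\dots,w\}\times\{1,\dots,2^w\}$ has fewer than $2^{w+1}$ boundary vertices. Lemma 7.1 and Theorem 7.2 give $\Pi_a(m)=\Theta(m\log m)$.

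The sequence in Theorem 5.3(1) has the same function $\lambda$, but its profit is smaller by a factor of order $\log\log m$. Hence $\lambda$ alone cannot determine the profit up to a constant factor.

## 8. Conclusions

No choice of delays prevents a long path from having chinampas of superlinear profit. With $m$ stimuli, the best profit lies between $m(\varphi(\log m)-\frac32-o(1))$ and $m(m-3)/2$. Independent delays give the lower extreme and equal delays give the upper one. In between, large profit requires long stretches of delays with few subset sums.

Our results concern paths with threshold two. The statement about random delays needs a range $D$ that is superpolynomial in $m$, and we do not know whether a polynomial range gives the same formula. It also remains open to find an explicit statistic of the delays that determines the best profit up to a constant factor.
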